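# The smallest feasible caliper for full matching and related designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matched design is specified by a caliper, which bounds the distance between matched units, and by restrictions on the ratio of controls to treated units in each matched set. Whether both can be honored depends on exponentially many Hall inequalities. This paper determines which of them bind, for large independent samples with continuous positive densities on a smooth compact region or convex polytope of fixed dimension $d$. Suppose that every unit must be matched and that the restrictions bracket the control-to-treated odds. If $d\ge3$, or if $d=2$ and the bracketing is strict, then with probability tending to one the smallest feasible caliper is *exactly* that of unrestricted full matching.

Under strict bracketing we prove three further results. We give the asymptotic size of the smallest caliper in every dimension. For $k{:}1$ matching with surplus controls discarded, counting each treated unit's neighbors finds that caliper, with probability tending to one, if and only if $d\ge k+2$. Imposing the smallest caliper raises the optimal net discrepancy by a vanishing fraction. A by-product is the sharp constant in the $\infty$-Wasserstein convergence of empirical measures, for the same densities and $d\ge3$.

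Key words: bottleneck matching, Hall's theorem, matched sampling, observational study, random geometric graph

## 1 Introduction

A full matching divides a sample into sets, each containing one unit from one group and one or more from the other (Rosenbaum 1991). Lopsided sets waste information, and sets of distant units invite bias. Hansen and Klopfer (2006) gave a network flow algorithm that accepts limits on both defects and reports whether the limits are compatible. Their algorithm settles one data set at a time. It leaves open how much closeness one should expect to give up in exchange for balance.

The smallest feasible caliper is also used to sparsify large matching problems (Yu, Silber and Rosenbaum 2020). What is known about its size mostly concerns one-to-one matching under a common distribution. Its order is $(\log n)^{3/4}n^{-1/2}$ in the square (Leighton and Shor 1989; see also Cheng et al. 2026). For $d\ge3$ its order is $(\log n/n)^{1/d}$ (Shor and Yukich 1991; García Trillos and Slepčev 2015), with unspecified constants. When the groups differ, pair matching can run out of nearby controls altogether (Sävje 2022).

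In a random bipartite graph with independent edges, a perfect matching appears when the last isolated vertex disappears (Bollobás and Thomason 1985). Pérez-Giménez and Raz have announced the same conclusion for two equal uniform samples in a cube of dimension $d\ge3$. That result, which we know only from talk abstracts, is the closest to ours and is a special case of Theorem 1. Extreme nearest-neighbor distances themselves are well understood (Penrose 2003; Higgs, Penrose and Yang 2025).

This paper treats groups with different distributions and matched sets with general restrictions. We borrow from Penrose's work on connectivity the separate treatment of small, moderate and large clusters. Summing fluctuations over scales goes back to Ajtai, Komlós and Tusnády (1984).

### 1.1 What do restrictions cost?

Write $r^*$ for the smallest feasible caliper. It has two elementary lower bounds. If every unit must be matched, then $r^*\ge r_0$, the largest distance from a unit to its nearest counterpart in the other group. Unrestricted full matching attains $r_0$. If each treated unit needs $k$ controls, then $r^*\ge D_k$, the largest distance from a treated unit to its $k$th nearest control. Both bounds ignore competition for counterparts. Table 1 shows when competition matters.

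Table 1: Large-sample behavior of $r^*$ under the sampling model and strict overlap condition of § 2.1.

| Design | Dimension | Smallest feasible caliper |
|---|---|---|
| Every unit matched | $d\ge2$ | equals $r_0$ |
| Every unit matched | $d=1$ | exceeds $r_0$ by a constant factor |
| $k{:}1$, surplus discarded | $d\ge k+2$ | equals $D_k$ |
| $k{:}1$, surplus discarded | $d=k+1$ | asymptotic to $D_k$, but larger with nonvanishing probability |
| $k{:}1$, surplus discarded | $d\le k$ | exceeds $D_k$ by a constant factor |

### 1.2 Why the dimension matters

The following heuristic is made precise in § 3. At the relevant radius $r$, a typical ball holds about $\log n$ controls and the worst ball is nearly empty. A second treated unit shares that ball if it lies within about $r/\log n$ of the center. Placing one there costs a factor $(\log n)^{1-d}$ in probability. It also allows the ball to hold $k$ more controls and still be short, which gains a factor $(\log n)^k$. Clusters therefore overtake single units at $d=k+1$.

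## 2 The place of the caliper among design requirements

### 2.1 Designs and samples

Fix a positive integer $\mathtt{maxc}$, and a number $\mathtt{minc}\le\mathtt{maxc}$ that is a positive integer or the reciprocal of one. A *match with caliper $r$* is a full matching whose sets have control-to-treated ratios in $[\mathtt{minc},\mathtt{maxc}]$ and whose matched treated–control pairs are within distance $r$. Distance is Euclidean; a fixed Mahalanobis metric reduces to this case by a linear map.

An *exhaustive* design must match every unit. A *selective* design must match every treated unit but may omit controls. Thus $k{:}1$ matching is the selective design with $\mathtt{minc}=\mathtt{maxc}=k$.

Let $\Omega\subset\mathbb R^d$ be a convex polytope with nonempty interior, or the closure of a bounded connected open set with $C^1$ boundary. The groups $T$ and $C$ are independent i.i.d. samples, of sizes $n_T$ and $n_C$, from continuous positive densities $f_T$ and $f_C$ on $\Omega$. Let $n=n_T+n_C\to\infty$ with $n_T/n\to\pi\in(0,1)$, and put $\lambda_T=\pi f_T$ and $\lambda_C=(1-\pi)f_C$.

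*Strict overlap* means that $\mathtt{minc}<\lambda_C/\lambda_T$ on $\Omega$ and, for an exhaustive design, that $\lambda_C/\lambda_T<\mathtt{maxc}$ on $\Omega$. *Weak overlap*, for an exhaustive design, means that
$$\mathtt{minc}\le\frac{n_Cf_C}{n_Tf_T}\le\mathtt{maxc}\quad\text{on }\Omega\text{ for all large }n.$$

Some such condition is necessary. If a required inequality for $\lambda_C/\lambda_T$ is strictly reversed at a point, the law of large numbers on a small ball keeps $r^*$ away from zero.

### 2.2 Main results

**Theorem 1** *Consider an exhaustive design. If $d\ge3$ and weak overlap holds, or if $d=2$ and strict overlap holds, then $P(r^*=r_0)\to1$.*

The planar rate quoted in § 1 shows that strictness cannot be dropped when $d=2$.

The next theorem needs some notation. The *faces* of a polytope are its usual closed faces, including $\Omega$. Those of a smooth region are $\Omega$ and $\partial\Omega$. Let $\alpha_\Phi$ be the limiting fraction of a small ball, centered in the relative interior of a face $\Phi$, that lies in $\Omega$. For continuous $W>0$, put
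$$\Theta(W)=\max_\Phi\frac{\dim\Phi}{d\,\alpha_\Phi\min_\Phi W}.$$
Let $\omega$ be the volume of the unit ball, and define
$$I_\kappa(x,y)=\sup_{\theta\ge0}\{y(1-e^{-\theta})-x(e^{\kappa\theta}-1)\},\qquad J_\kappa(a,b)=\inf_{s\ge0}I_\kappa\big(as^d,b(1+s)^d\big).$$

**Theorem 2** *Let $d\ge1$ and assume strict overlap. Then, in probability,*
$$\frac{n\omega\,(r^*)^d}{\log n}\to\begin{cases}\Theta\big(J_{\mathtt{minc}}(\lambda_T,\lambda_C)\big),&\text{selective design},\\[2pt] \max\big\{\Theta\big(J_{\mathtt{minc}}(\lambda_T,\lambda_C)\big),\ \Theta\big(J_{1/\mathtt{maxc}}(\lambda_C,\lambda_T)\big)\big\},&\text{exhaustive design}.\end{cases}$$
*For $0<\kappa a<b$, one has $J_\kappa(a,b)=b$ if $d\ge\kappa+1$, and $0<J_\kappa(a,b)<b$ otherwise. With or without overlap, the corresponding limits for $D_k$ and $r_0$ are $\Theta(\lambda_C)$ and $\max\{\Theta(\lambda_C),\Theta(\lambda_T)\}$.*

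**Theorem 3** *Consider a selective design under strict overlap, and let $k=\lceil\mathtt{minc}\rceil$. Then $P(r^*=D_k)$ tends to one if $d>\mathtt{minc}+1$, has upper limit less than one if $d=\mathtt{minc}+1$, and tends to zero if $d<\mathtt{minc}+1$.*

## 3 Hall's condition in random samples

Write $\Lambda=\log n$ and $h=(\Lambda/n)^{1/d}$. Unless stated otherwise, calipers lie in a range $[c_0h,C_0h]$, where $c_0$ and $C_0$ are fixed but arbitrary. Positive constants $c,C,\gamma$ may change between appearances. "W.h.p." means with probability tending to one. We write $B(x,r)$ for a closed ball and put $V_r(x)=|B(x,r)\cap\Omega|$.

### 3.1 Feasibility and violators

A *side* is a triple $(X,Y,\kappa)$, where $X,Y$ are the two samples in either order and $\kappa$ or $1/\kappa$ is a positive integer. Let $a,b$ be $\lambda_T,\lambda_C$ in the corresponding order. Write $X(E)$ and $Y(E)$ for the sample counts in a region $E$.

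For $A\subseteq X$, let $N_r(A)$ be the set of $Y$-units within $r$ of $A$. Call $A$ a *violator* if $|N_r(A)|<\kappa|A|$. A violator remains one when $r$ decreases.

**Lemma 1** *A selective design is feasible if and only if $(T,C,\mathtt{minc})$ has no violator. An exhaustive design is feasible if and only if, in addition, $(C,T,1/\mathtt{maxc})$ has none.*

This is a form of the theorems of Hall (1935) and Mendelsohn and Dulmage (1958). We include the proof because § 4.2 reuses it.

*Proof.* Necessity follows by counting. For sufficiency, assign treated units the degree interval $[\max(1,\mathtt{minc}),\mathtt{maxc}]$. Assign controls the upper bound $\max(1,1/\mathtt{minc})$, and the lower bound 1 in an exhaustive design or 0 in a selective one. On each relevant side, $\kappa$ is the lower bound for $X$ divided by the upper bound for $Y$.

Take a bipartite multigraph obeying the upper bounds, in which $x\in X$ falls short of its lower bound. Put $A_0=\{x\}$, and form $A_{i+1}$ by adding to $A_i$ all current partners of members of $N_r(A_i)$.

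Suppose a member of $N_r(A_i)$ is below its upper bound, or a member of $A_{i+1}$ is above its lower bound. Switching an alternating path then raises the degree of $x$. This *repair* adds at most $i+1$ edges, each of length at most $r$. It preserves the upper bounds and increases no shortfall.

If neither event occurs, counting the edges at $N_r(A_i)$ gives
$$|N_r(A_i)|<\kappa|A_{i+1}|.\tag{1}$$
Without violators, (1) forces $A_i$ to grow, so a repair is eventually found.

Starting from the empty graph, repair every shortfall. Then delete, one at a time, edges whose ends both have degree at least two. Such edges occur only when $\mathtt{minc}<1$, so no lower bound is broken. The remaining stars form the required match. □

### 3.2 Violators can be found locally

Call a set *$2r$-connected* if any two of its members are joined within it by steps of length at most $2r$. A minimal violator is $2r$-connected, since otherwise it splits into parts with disjoint neighborhoods.

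**Lemma 2** *(a) Suppose $\kappa a<b$ on $\Omega$. There are $\tau,R>0$ such that w.h.p., for every $r$ in the range, every $2r$-connected $A\subseteq X$ of diameter greater than $Rh$ satisfies $|N_r(A)|\ge(1+\tau)\kappa|A|$.*

*(b) Suppose $d\ge3$ and $\kappa\,\mathbb EX(E)\le\mathbb EY(E)$ for all regions $E$ and all large $n$. There is $R_1$ such that, for every $\epsilon>0$, some $R$ has the following property w.h.p. At every $r$ in the range that admits a violator, there is either*

*(i) a violator of diameter at most $Rh$; or*

*(ii) a violator for the reversed side $(Y,X,1/\kappa)$, of diameter at most $R_1h$, lying within $\epsilon$ of $\{\kappa a=b\}$.*

Part (b) allows the population to have no surplus at all. Its proof, with that of (a), is in Appendix A. Appendix B verifies the following geometric facts.

**Lemma 3** *(a) Fix $R\ge1$ and $\epsilon\in(0,1/4)$. For small $r$ and each $x\in\Omega$, there are a face $\Phi$, a point $z\in\Phi$ with $|z-x|\le C_Rr$, and a closed convex cone $\Gamma$, such that $G=\Gamma\cap B(0,r)$ satisfies*
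$$y+G\subseteq\Omega\ \text{ for all }y\in\Omega\cap B(x,Rr),\qquad |G|\ge(1-\epsilon)\max\{\alpha_\Phi\omega r^d,V_r(z)\}.$$

*(b) Let $d\ge2$, let $r$ be small, and let $x,y\in\Omega$ have $|x-y|=tr$. After possibly exchanging $x$ and $y$,*
$$|\Omega\cap B(y,r)\setminus B(x,r)|\ge c\min(t,1)\,r^d.$$

*(c) If $n\omega r^d=\beta\Lambda$ with $\beta>\Theta(W)$, then $\int_\Omega e^{-nWV_r}\le n^{-1-\gamma}$ for large $n$.*

### 3.3 Violators of moderate diameter

The function $I_\kappa$ vanishes for $y\le\kappa x$. For $y\ge\kappa x$, calculus gives
$$I_\kappa(x,y)=x+y-(1+\kappa)\,x^{1/(1+\kappa)}(y/\kappa)^{\kappa/(1+\kappa)}.\tag{2}$$
It is continuous, homogeneous of degree one, nonincreasing in $x$ and nondecreasing in $y$.

**Lemma 4** *Let $0<\kappa a\le b$ be numbers, and put $H(s)=I_\kappa(as^d,b(1+s)^d)$, so that $H(0)=b$.*

*(a) If $\kappa\le d-1$, then $H(s)\ge b$. The inequality is strict if $\kappa<d-1$ and $s>0$.*

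*(b) If $\kappa>d-1$, then $H(s)<b$ for small $s>0$.*

*(c) If $d\ge2$, $\kappa\ge1$ and $b>a$, then $H(s)>a$ for all $s\ge0$.*

*(d) $J_\kappa$ is positive and continuous on $\{0<\kappa a<b\}$.*

*Proof.* For (a), let $s>0$ and take $e^{-\theta}=s/(1+s)$. Since $a\le b/\kappa$ and $(e^{\kappa\theta}-1)/\kappa$ is strictly increasing in $\kappa$,
$$\frac{H(s)}b\ge(1+s)^{d-1}-s\,\frac{(1+s)^{d-1}-s^{d-1}}{d-1}\ge(1+s)^{d-2}\ge1.$$
The first inequality is strict when $\kappa<d-1$.

For (b), equation (2) gives $H(s)\le b+Cs-cs^{d/(1+\kappa)}$ near zero.

For (c), the hypotheses give $b(1-e^{-\theta/\kappa})>a(1-e^{-\theta})$ for $\theta>0$. Hence, for $s>0$,
$$H(s)>I_1\big(as^d,a(1+s)^d\big)=a\big\{(1+s)^{d/2}-s^{d/2}\big\}^2\ge a.$$

For (d), note that $H(s)\ge(1+s)^dI_\kappa(a,b)$. The infimum is therefore positive, and is attained in a locally bounded range of $s$. □

Call a deterministic sequence $r=r_n$ *adequate for $W$* if $\int_\Omega e^{-nWV_r}\le n^{-1+o(1)}$.

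**Lemma 5** *Let $r$ be adequate for a continuous $W>0$, and let $\Omega_0\subseteq\Omega$ be compact. Fix $R$ and $\delta\ge0$, with $\delta=0$ if $d=1$. Suppose that*
$$I_\kappa\big(a(x)v,b(x)w\big)>W(x)\quad\text{for }x\in\Omega_0,\ v\ge0,\ w\ge(1+v^{1/d})^d,\tag{3}$$
*where the point $(v,w)=(0,1)$ is exempt if $\delta>0$. Then for some $\epsilon>0$, w.h.p. no violator within $\epsilon$ of $\Omega_0$ has diameter in $[\delta r,Rr]$.*

*Proof.* Take a maximal $r$-separated set $\{x_i\}$ in $\Omega$. Any such violator $A$ lies in some $B(x_i,(R+1)r)$. Obtain $G$ and $z_i$ from Lemma 3(a), applied at $x_i$ with $R+2$ in place of $R$.

Tile space with closed cubes of diameter $\epsilon r$. Let $E$ be the part of $\Omega$ covered by the cubes that meet $A$. Let $E'$ be the part of $\Omega$ within $(1-\epsilon)r$ of $E$. Then $Y(E')<\kappa X(E)$, and for each $i$ there are only $O(1)$ possible sets $E$.

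Put $v=|E|/|G|$ and $w=|E'|/|G|$; both are bounded in terms of $R$. Since $E'\supseteq E+(1-\epsilon)G$, the Brunn–Minkowski inequality gives
$$w^{1/d}\ge v^{1/d}+1-\epsilon.$$
If $\delta>0$, Lemma 3(b) also gives $w\ge(1-\epsilon)^d+c\min(\delta,1)$. So $(v,w)$ is within $O(\epsilon)$ of a fixed compact set on which (3) holds, and on that set (3) has a uniform margin.

A binomial moment generating function is at most the Poisson one with the same mean. For small $\epsilon$, Chernoff's bound and continuity therefore give
$$P\{Y(E')<\kappa X(E)\}\le e^{-I_\kappa(\mathbb EX(E),\,\mathbb EY(E'))}\le e^{-(1+\gamma)nW(z_i)V_r(z_i)}.$$

Now $nV_r\asymp\Lambda$, and $V_r$ has Lipschitz constant $O(r^{d-1})$. The last expression is thus at most $n^{-\gamma'}e^{-nW(y)V_r(y)}$ for all $y\in\Omega\cap B(z_i,\epsilon'r)$, with suitable $\gamma',\epsilon'>0$. These balls have bounded overlap. Averaging over $y$ and summing over $i$ bounds the total probability by
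$$Cn^{-\gamma'}r^{-d}\int_\Omega e^{-nWV_r}\to0.\qquad\square$$

### 3.4 Violators of small diameter

Very tight clusters have the same exponential rate as single units. Separating the two requires tracking powers of $\Lambda$.

**Lemma 6** *Let $d\ge2$ and $k=\lceil\kappa\rceil$. At a deterministic caliper $r=r_n$, let $Z$ count the $X$-units with fewer than $k$ neighbors. Suppose $\mathbb EZ$ is bounded.*

*(a) The caliper is adequate for $b$, and $\operatorname{Var}Z\le\mathbb EZ+o(1)$.*

*(b) If $d>\kappa+1$, there is $\delta>0$ such that w.h.p. no violator with two or more members has diameter at most $\delta r$.*

*(c) If $d=\kappa+1$ and $\mathbb EZ=M$ for a small enough constant $M>0$, then $\liminf P(Z=0\text{ and a violator exists})>0$.*

*Proof.* Put $m(x)=\mathbb EY(B(x,r))=nb(x)V_r(x)+o(\Lambda)$. For fixed $j$, this ball holds at most $j$ units of $Y$ with probability of order $\Lambda^je^{-m(x)}$. Thus
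$$\mathbb EZ\asymp n\Lambda^{k-1}\int_\Omega e^{-m},\tag{4}$$
which proves adequacy.

Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). In particular, the chance that two disjoint regions both have low counts is at most the product of the separate chances.

Suppose $|x-y|=tr\le2r$, with the points ordered as in Lemma 3(b). Both have at most $j$ neighbors with probability at most $C\Lambda^je^{-m(x)-ct\Lambda}$. Also
$$n\int e^{-c\Lambda|x-y|/r}\,dy=O(\Lambda^{1-d}).\tag{5}$$
So the expected number of pairs of $X$-units within $2r$ of each other, each with at most $j$ neighbors, is
$$O\big(\Lambda^{j-k+2-d}\,\mathbb EZ\big).\tag{6}$$
For $j=k-1$ this tends to zero. More distant pairs contribute at most $(\mathbb EZ)^2$ to $\mathbb EZ(Z-1)$. This proves (a).

For (b), let $x,y$ attain the diameter $tr$ of a violator, again ordered as in Lemma 3(b). Let $\xi$ count the other $X$-units in $B(x,tr)$, and put $\zeta=Y(B(x,r)\cup B(y,r))$. Then $\zeta<\kappa(2+\xi)$. Because $\kappa$ or $1/\kappa$ is an integer, this implies
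$$\zeta-\kappa\xi\le k-1+\kappa.$$

Given the positions of two units at $x$ and $y$, the counts $\xi,\zeta$ are independent binomials. They satisfy $\mathbb E\xi\le Ct^d\Lambda$ and $m(x)+ct\Lambda\le\mathbb E\zeta\le C\Lambda$. For any $u\in(0,1)$, Markov's inequality bounds the probability of the last display by
$$u^{-(k-1+\kappa)}\exp\{-m(x)-ct\Lambda+C\Lambda u+C\Lambda t^du^{-\kappa}\}.$$

Choose $u=\max\{1/\Lambda,\,t^{d/(1+\kappa)}\}$. Since $d/(1+\kappa)>1$, for $t$ below a small $\delta$ the bound is at most $C\Lambda^{k-1+\kappa}e^{-m(x)-ct\Lambda/2}$. By (4) and (5), its sum over pairs is $O(\Lambda^{\kappa+1-d})$, which tends to zero.

For (c), we have $\kappa=k=d-1$. Let $Z'$ count the pairs of $X$-units within $r/\Lambda$ of each other whose combined neighborhood has at most $2k-1$ members. Each such pair is a violator. The union of its two balls has mean count $m(x)+O(1)$, so (4) gives $\mathbb EZ'\asymp M\Lambda^{k+1-d}=M$. Moreover,
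$$\mathbf 1\{Z=0,\ Z'\ge1\}\ge Z'-Z'(Z'-1+Z).$$

The subtracted term counts one of these pairs together with either a second such pair or a unit counted by $Z$. There are three kinds of configuration.

- Those whose two parts are more than $2r$ apart contribute $O(M^2)$ in expectation, by negative association.
- Those in which the single unit belongs to the pair contribute $O(M\Lambda^{1-d})$.
- All others contain a third unit with at most $2k-1$ neighbors, within $2r$ of a member of the first pair. Apply (6) to these two units, with $j=2k-1$. Each of the one or two remaining units costs a factor $O(\Lambda^{1-d})$. The total is $O(M\Lambda^{k+2-2d})=o(1)$.

The probability in (c) is therefore at least $cM-CM^2-o(1)$. □

### 3.5 Proofs of the theorems

*Proof of Theorem 2.* Lemma 4 gives the assertions about $J_\kappa$. By Lemma 1 it suffices to treat one side with $\kappa a<b$. Write $J=J_\kappa(a,b)$, and define $r$ by $n\omega r^d=\beta\Lambda$.

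If $\beta>\Theta(J)$, take $W=(1-\epsilon)J$ with $\beta>\Theta(W)$. Lemmas 3(c) and 5, with $\delta=0$ and $\Omega_0=\Omega$, exclude violators of diameter $O(h)$. Lemma 2(a) excludes larger minimal violators. So w.h.p. there are none.

If $\beta<\Theta(J)$, there are a face $\Phi$, a point $x_0$ in its relative interior, and $s>0$ such that
$$\beta\alpha_\Phi I_\kappa\big(a(x_0)s^d,b(x_0)(1+s)^d\big)<\dim\Phi/d.\tag{7}$$
On a small fixed neighborhood of $x_0$, couple the samples to independent Poisson processes with $X^-\subseteq X$ and $Y\subseteq Y^+$ w.h.p. Their intensities may be taken to be $(1-\epsilon)na(x_0)$ and $(1+\epsilon)nb(x_0)$.

The neighborhood contains $n^{\dim\Phi/d-o(1)}$ disjoint balls $B(z,(1+s)r)$ centered on $\Phi$. For each of them consider the event
$$Y^+\big(B(z,(1+s)r)\big)<\kappa X^-\big(B(z,sr)\big).$$
By Cramér's theorem its probability is $n^{-\iota+o(1)}$, where $\iota$ tends to the left side of (7) as $\epsilon\to0$. The events are independent, so for small $\epsilon$ one of them occurs w.h.p. It supplies a violator.

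The upper bound for $D_k$ follows from (4), which holds in every dimension, and Lemma 3(c). For the lower bound, use the same balls with $s$ small. Require that the outer ball miss $Y^+$ and that the inner ball meet $X^-$. This has probability $n^{-\beta\alpha_\Phi(1+\epsilon)b(x_0)(1+s)^d+o(1)}$ and supplies an isolated unit. Taking the samples in both orders gives the limit for $r_0$. □

*Proof of Theorem 1.* Take $c_0$ small and $C_0$ large, so that w.h.p. $r_0$ is in the range. Fix $M$. By (4) and continuity, some deterministic $r$ in the range makes the expected number of isolated units, in both groups together, equal to $M$.

By Lemma 6(a), this $r$ is adequate for both $\lambda_T$ and $\lambda_C$. Chebyshev's inequality, applied to the group with the larger expectation, gives
$$P(r_0>r)\ge1-2/M-o(1).$$

Consider either side in Lemma 1, with $\Omega_0=\Omega$. If $d\ge3$, consider also its reverse, with $\Omega_0$ the equality set in Lemma 2(b). In each case, in the notation of the side at hand, $\kappa a\le b$ on $\Omega_0$. For any fixed $R$, we examine violators at caliper $r$ that lie near $\Omega_0$ and have diameter at most $Rh$.

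- If $\kappa\le1$ and $\kappa<d-1$, then w.h.p. none has two or more members. Lemma 6(b) handles diameters up to $\delta r$. Lemmas 4(a) and 5, with $W=b$, handle the rest.
- Otherwise $\kappa\ge2$, or else $\kappa=1$, $d=2$ and overlap is strict. In both cases $b>a$ on $\Omega_0$. Lemmas 4(c) and 5, with $W=a$ and $\delta=0$, show that w.h.p. there are none of any size.

Suppose now that $r_0>r$ and the design is infeasible at $r_0$. Lemma 2 supplies a violator at $r_0$ with the location and diameter just considered. When $d\ge3$, we first use $R_1$ to choose $\epsilon$ in Lemma 5, and then obtain $R$.

No unit is isolated at $r_0$, so this violator has at least two members if $\kappa\le1$. It remains a violator at $r$, and we have shown that this has probability $o(1)$. Hence $\limsup P(r^*\ne r_0)\le2/M$, and $M$ was arbitrary. □

*Proof of Theorem 3.* Use the side $(T,C,\mathtt{minc})$ and choose $r$ with $\mathbb EZ=M$.

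Let $d>\kappa+1$. By Lemma 6(a), $P(D_k>r)\ge1-1/M-o(1)$. A minimal violator at $D_k$ has at least two members, and w.h.p. has diameter $O(h)$ by Lemma 2(a). If $D_k>r$, it is also a violator at $r$. Lemmas 6(b), 4(a) and 5 exclude this w.h.p. Now let $M\to\infty$.

If $d=\kappa+1$, the event in Lemma 6(c) implies $D_k\le r<r^*$. If $d<\kappa+1$, Theorem 2 shows that $r^*/D_k$ converges to a constant greater than one. □

## 4 Practical considerations

### 4.1 Tuning the restrictions

Hansen and Klopfer choose restrictions by searching first for the largest feasible $\mathtt{minc}$ and then for the smallest feasible $\mathtt{maxc}$. Suppose that $d\ge2$, and that neither extreme of $\lambda_C/\lambda_T$ is an integer or the reciprocal of one. Run the search for an exhaustive design at caliper $r_0$.

W.h.p. it returns the tightest admissible values that bracket $\lambda_C/\lambda_T$. These values are feasible by Theorem 1. Tighter values are infeasible at every vanishing caliper, by § 2.1. Widening the caliper by a constant factor therefore permits no tighter restrictions.

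### 4.2 Net discrepancy at the smallest caliper

A narrow caliper shrinks the flow network, but it might also force many units away from their preferred partners. Fix $p\ge1$. Let $\mathrm{Opt}(r)$ be the least sum of $p$th powers of matched treated–control distances, among matches with caliper $r$.

**Theorem 4** *Assume strict overlap, in either design and any dimension. For some $\gamma>0$, w.h.p. the caliper $r^*$ permits $O(n\log n)$ pairs and*
$$\mathrm{Opt}(r^*)\le(1+n^{-\gamma})\,\mathrm{Opt}(\infty).$$

*Proof.* By Theorem 2, w.h.p. $r^*\asymp h$. By Chernoff's bound, w.h.p. every ball of radius $O(h)$ holds $O(\Lambda)$ units. This bounds the number of pairs.

Take an optimal match without a caliper, and let $\Delta$ be its longest edge. Put $\ell=\epsilon h$, and partition $\Omega$ into cells of diameter at most $\ell$ and volume at least $c\ell^d$. Call a cell *regular* if both of its counts are within a small fixed proportion of their means. By strict overlap, this proportion can be chosen so that regular cells $Q$ satisfy $Y(Q)\ge(1+\tau)\kappa X(Q)$ on each relevant side.

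Delete one edge, and repair its ends as in Lemma 1 using new edges of length at most $\ell$. During either search, $A_i$ lies within $i(2\ell+\Delta)$ of its starting point. While the search continues and all cells within that distance are regular, (1) gives
$$cn\ell^d(1+\tau)^{i-1}\le|A_i|\le Cn\{(i+1)(2\ell+\Delta)\}^d\qquad(i\ge1).$$
So each repair adds at most $i_0=C\log(2+\Delta/\ell)$ edges, with $C$ independent of $\epsilon$. By optimality, an edge has length at most $2i_0\ell$ if all cells within $Ci_0(\ell+\Delta)$ of it are regular.

For a large constant $\epsilon$, w.h.p. every cell is regular. Applying the bound to the longest edge gives $\Delta=O(h)$.

Next take $\epsilon$ so small that $2i_0\ell<r^*$. Every edge longer than $r^*$ is then within $O(h)$ of an irregular cell. Each cell is irregular with probability $O(n^{-c})$. W.h.p. there are therefore at most $n^{1-\gamma}$ such edges.

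Delete them all and repair at caliper $r^*$. As there are no violators, each search gains a unit at every step. Its sets $A_i$ are $2r^*$-connected, and after $O(\Lambda)$ steps their diameter exceeds the bound in Lemma 2(a). From then on, (1) makes them grow by a factor $1+\tau$ per step. Each repair thus adds $O(\Lambda)$ edges, and the total added cost is $O(n^{1-\gamma}\Lambda h^p)$.

Finally, by Markov's inequality, w.h.p. at least half the treated units have no control within $n^{-1/d}/\Lambda$. Hence $\mathrm{Opt}(\infty)\ge cn^{1-p/d}\Lambda^{-p}$, and the result follows after decreasing $\gamma$. □

## 5 Examples

### 5.1 Matching on one variable

When $d=1$ and $\kappa a<b$, let $\theta^*>0$ solve $b(1-e^{-\theta})=a(e^{\kappa\theta}-1)$. Then
$$J_\kappa(a,b)=b(1-e^{-\theta^*}).$$
Indeed, $\theta^*$ gives this value for every $s$. It is the maximizer when $s/(1+s)=be^{-\theta^*}/(\kappa ae^{\kappa\theta^*})$, a ratio that is less than one by strict concavity.

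For pair matching under strict overlap, Theorem 2 therefore reads
$$r^*\sim\frac{\log n}{2n\min(\lambda_C-\lambda_T)}.$$
On one variable, the caliper is governed by the *surplus* of controls. On two or more variables, its first-order size depends only on their density.

For full matching, take $\lambda_T=\lambda_C$ and an exhaustive design with sets ranging from $m{:}1$ to $1{:}m$. Then $r^*/r_0\to1/(u-1)$, where $u>1$ solves $u+u^{-m}=2$. For $m=2,3,4$ the limits are approximately $1.618$, $1.191$ and $1.078$. With a second continuous covariate, Theorem 1 makes each ratio exactly one w.h.p.

### 5.2 The ∞-Wasserstein distance

The distance $W_\infty$ between two probability measures is the least $r$ for which they can be coupled to lie within $r$ of each other almost surely.

**Corollary** *Let $d\ge3$, and let $\mu$ have a continuous positive density $f$ on a region $\Omega$ as in § 2.1. Let $\mu_N,\mu_N'$ be independent empirical measures of size $N$. W.h.p., $W_\infty(\mu_N,\mu_N')$ equals the Hausdorff distance between the two samples. Moreover,*
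$$\frac{N\omega\,W_\infty(\mu_N,\mu)^d}{\log N}\to\Theta(f)\quad\text{in probability}.$$

*Proof.* Take $N$ treated units and $mN$ controls from $\mu$, with $\mathtt{minc}=\mathtt{maxc}=m$. Weak overlap holds with equality. By integrality of flows, $r^*=W_\infty(\mu_N,\mu'_{mN})$. Theorem 1 with $m=1$ gives the first claim.

For every fixed $m$, Theorem 1 and the limit for $r_0$ give $N\omega(r^*)^d/\log N\to\Theta(f)$. García Trillos and Slepčev (2015, Theorem 1.1) show that w.h.p. $W_\infty(\mu_N,\mu)\le C(\log N/N)^{1/d}$, for $d\ge3$ and densities bounded above and away from zero on a bounded connected Lipschitz domain. Applied to the controls, their bound gives
$$|W_\infty(\mu_N,\mu)-r^*|\le C\{\log(mN)/(mN)\}^{1/d}$$
w.h.p., with $C$ independent of $m$. Let $N\to\infty$ and then $m\to\infty$. □

For the uniform law on the unit cube, $\Theta(f)=\max_j2^j(d-j)/d=2^{d-1}/d$. A regular grid is within $O(N^{-1/d})$ of that law. The Euclidean minimax grid matching length of Shor and Yukich is therefore asymptotic in probability, for $d\ge3$, to
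$$\Big(\frac{2^{d-1}\log N}{d\,\omega N}\Big)^{1/d}.$$

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984), "On optimal matchings," *Combinatorica*, 4, 259–264.

Bollobás, B. and Thomason, A. (1985), "Random graphs of small order," *Annals of Discrete Mathematics*, 28, 47–97.

Cheng, X., Otto, F., Palmieri, M., and Wachtel, A. (2026), "A geometrically linear approximation of min-max optimal matching," arXiv:2609.08680.

Christ, M. (1990), "A T(b) theorem with remarks on analytic capacity and the Cauchy integral," *Colloquium Mathematicum*, 60/61, 601–628.

García Trillos, N. and Slepčev, D. (2015), "On the rate of convergence of empirical measures in ∞-transportation distance," *Canadian Journal of Mathematics*, 67, 1358–1383.

Hall, P. (1935), "On representatives of subsets," *Journal of the London Mathematical Society*, 10, 26–30.

Hansen, B. B. and Klopfer, S. O. (2006), "Optimal full matching and related designs via network flows," *Journal of Computational and Graphical Statistics*, 15, 609–627.

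Higgs, F., Penrose, M. D., and Yang, X. (2025), "Covering one point process with another," *Methodology and Computing in Applied Probability*, 27.

Hoffman, A. J. (1952), "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Joag-Dev, K. and Proschan, F. (1983), "Negative association of random variables with applications," *Annals of Statistics*, 11, 286–295.

Leighton, T. and Shor, P. (1989), "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," *Combinatorica*, 9, 161–187.

Mendelsohn, N. S. and Dulmage, A. L. (1958), "Some generalizations of the problem of distinct representatives," *Canadian Journal of Mathematics*, 10, 230–241.

Penrose, M. (2003), *Random Geometric Graphs*, Oxford University Press.

Pérez-Giménez, X. and Raz, A., "Perfect matchings in the random bipartite geometric graph," announced in seminar talks.

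Rosenbaum, P. R. (1991), "A characterization of optimal designs for observational studies," *Journal of the Royal Statistical Society B*, 53, 597–610.

Sävje, F. (2022), "On the inconsistency of matching without replacement," *Biometrika*, 109, 551–558.

Shor, P. W. and Yukich, J. E. (1991), "Minimax grid matching and empirical measures," *Annals of Probability*, 19, 1338–1348.

Stein, E. M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press.

Yu, R., Silber, J. H., and Rosenbaum, P. R. (2020), "Matching methods for observational studies derived from large administrative databases," *Statistical Science*, 35, 338–355.

## A Proof of Lemma 2

**Cells.** We use nested partitions in the manner of Christ (1990). Put $\ell_j=8^{j-1}c_0h$. The cells of level 0 are the Voronoi cells in $\Omega$ of a maximal $\ell_0$-separated set. To form level $j+1$, choose a maximal $\ell_{j+1}$-separated subset of the level-$j$ centers. Assign each level-$j$ cell to the chosen center nearest its own. Stop when one cell remains.

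By induction, a level-$j$ cell lies within $8\ell_j/7$ of its center and contains every point of $\Omega$ within $\ell_j/4$ of it. Its volume is therefore of order $\ell_j^d$. The word "cell" alone refers to level 0. Cells have diameter less than $r/3$.

By Bernstein's inequality and a union bound, the following holds w.h.p.

(E1) For every $j$, both counts in every level-$j$ cell are within $C8^{jd/2}\Lambda$ of their means.

Given $\eta>0$, call a cell *bad* if either count differs from its mean by more than $\eta\Lambda$, and *good* otherwise. There is $K=K(\eta)$ such that, for every fixed $R$, the following also holds w.h.p.

(E2) No ball of radius $Rh$ meets more than $K$ bad cells.

Indeed, among $K$ bad cells, some $\lceil K/4\rceil$ deviate in the same sample and the same direction. For a specified collection this has probability $O(n^{-c(\eta)K})$, by Bernstein's inequality applied to its union. Only $O(n)$ collections meet a common ball, so a large $K$ suffices. The argument below relies on the fact that $K$ does not depend on $R$.

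**Part (a).** Choose $\tau$ with $(1+\tau)\kappa a<b$. Every $Y$-unit in a cell meeting $A$ belongs to $N_r(A)$, so
$$|N_r(A)|-(1+\tau)\kappa|A|\ge\sum_{Q\text{ meets }A}\{Y(Q)-(1+\tau)\kappa X(Q)\}.$$
For small $\eta$, good cells contribute at least $c\Lambda$ each. Bad cells contribute at least $-C\Lambda$ each.

From any bad cell meeting $A$, a chain in $A$ extends to distance $Rh/2$. Along the way it meets at least $cR$ cells, of which at most $K$ are bad. By (E2), each good cell is counted for at most $K$ bad cells. The sum is thus nonnegative if $R$ is large.

**Part (b).** For compact $E\subseteq\Omega$, put
$$F(E)=Y(\{x:\operatorname{dist}(x,E)\le r\})-\kappa X(E).$$
A violator has $F<0$. Conversely, if $F(E)<0$, the $X$-units in $E$ form a violator.

Let $\varphi$ equal 1 within distance $r/3$ of $E$, equal 0 beyond distance $2r/3$, and be linear in the distance between these values. A *shell cell* is one that meets $\{0<\varphi<1\}$. On any other cell, $\varphi$ is identically 0 or identically 1.

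Suppose a violator exists but (i) and (ii) both fail. Among sets with $F(E)<0$, choose one with the fewest shell cells, say $S$. We shall derive the contradiction $F(E)\ge0$.

*Step 1: the shell outweighs ordinary fluctuations.* Let $P_j$ denote averaging over level-$j$ cells. Put $\sigma=Y-\kappa X$ and $\sigma^\circ=\sigma-\mathbb E\sigma$. By hypothesis $\mathbb E\sigma\ge0$. Since the sample sizes are fixed, $\sigma^\circ(\Omega)=0$.

A shell cell misses $E$ and lies within $r$ of it, so it contributes exactly $Y(Q)$ to $F(E)$. A cell on which $\varphi=1$ contributes at least $\sigma(Q)$. A cell on which $\varphi=0$ contributes at least zero. Therefore
$$F(E)\ge\int P_0\varphi\,d\sigma+\sum_{Q\text{ shell}}\min\{\kappa X(Q),Y(Q)\}.\tag{8}$$
For all small $\eta$, each good shell cell adds at least $2c_1\Lambda$ to the last sum, where $c_1>0$ is fixed.

The interior of $\Omega$ is a bounded connected Lipschitz domain. Poincaré's inequality and the $W^{1,1}$ extension theorem (Stein 1970, ch. VI) extend $\varphi$, less its mean, to $\mathbb R^d$ with gradient norm at most $C\|\nabla\varphi\|_{L^1(\Omega)}$. Integrating along segments gives
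$$\|\varphi-P_j\varphi\|_1\le C\ell_j^{-d}\iint_{|x-y|\le3\ell_j}|\varphi(x)-\varphi(y)|\le C\ell_j\|\nabla\varphi\|_{L^1(\Omega)}\le C8^jSh^d.\tag{9}$$
By (9) and (E1),
$$\Big|\int(P_j\varphi-P_{j+1}\varphi)\,d\sigma^\circ\Big|\le C\,8^{j(1-d/2)}\Lambda S.$$
These bounds are summable because $d\ge3$, and the top level contributes nothing. We may therefore fix $j_0$ so that $|\int P_{j_0}\varphi\,d\sigma^\circ|\le c_1\Lambda S/2$.

It remains to integrate $P_0\varphi-P_{j_0}\varphi$. By (9), good cells contribute at most $C\eta8^{j_0}\Lambda S$ in absolute value. Fix $\eta$ so that this is at most $c_1\Lambda S/2$. This choice also fixes $K$.

Call a bad cell *active* unless $\varphi$ is identically 0 or identically 1 on its level-$j_0$ ancestor. Inactive bad cells are not shell cells, and they contribute nothing to the remaining integral. Each active cell costs $O(\Lambda)$, by (E1). Hence (8) yields
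$$F(E)\ge\sum_Qg(Q)-C_2\Lambda\cdot\#\{\text{active cells}\},\tag{10}$$
where
$$g(Q)=c_1\Lambda\,\mathbf 1\{Q\text{ is a shell cell}\}+\int_QP_0\varphi\,d\mathbb E\sigma\ \ge0.$$

We show that each active cell has cells of total $g$ at least $KC_2\Lambda$ within distance $O(h)$. By (E2), no cell is counted for more than $K$ active cells, so (10) will give $F(E)\ge0$.

*Step 2: rings around an active cell.* Let $z$ be the center of an active cell. There is a 1-Lipschitz function $\rho$ on $\Omega$, comparable to $|x-z|$, whose sets $\{t\le\rho\le t'\}$ are nonempty and connected for all small $0\le t<t'$. To obtain it, flatten the nearby boundary by a bi-Lipschitz map and rescale the distance to the image of $z$. The constants are uniform in $z$.

Choose $R_0$ so that $\{\rho<R_0h\}$ contains the cell's level-$j_0$ ancestor. The set $\{\rho\le R_0h\}$ is connected and the cell is active, so this set meets $\{0<\varphi<1\}$. Surround it by consecutive *rings*, each of width $3C_0h\ge3r$ in $\rho$. Each ring either meets a shell cell or has $\varphi$ identically 0 or identically 1 on it. A cell meets at most two rings.

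Suppose $\varphi=0$ on a ring. Then $E$ splits into inner and outer parts with disjoint $r$-neighborhoods, and $F$ is additive over them. The outer part has fewer shell cells than $E$, so its $F$ is nonnegative. The inner part therefore contains a violator. This gives (i), once $R$ is large enough to enclose all the rings considered below.

Suppose $\varphi=1$ on a ring. Let $E'$ be the union of $E$ with the sublevel set of $\rho$ that reaches the middle of the ring. Its function $\varphi$ equals 1 on and inside the ring, and is unchanged outside. So $E'$ has fewer shell cells, and $F(E')\ge0$.

Let $D$ be the set of $Y$-units enclosed by the ring that are farther than $r$ from $E$. These are the only new neighbors of $E'$. All their own neighbors lie in $E'\setminus E$. Hence
$$0\le F(E')\le F(E)+|D|-\kappa|N_r(D)|.$$
Since $F(E)<0$, the set $D$ is a violator for the reversed side.

*Step 3: counting.* Fix an integer $q\ge2KC_2/c_1$. Choose $R_1$ so that the first $q$ rings, with the region they enclose, have diameter at most $R_1h$. Neither choice depends on $\epsilon$.

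Suppose $z$ is within $\epsilon/2$ of $\{\kappa a=b\}$. Because (i) and (ii) fail, Step 2 shows that each of the first $q$ rings meets a shell cell. These cells have total $g$ at least $qc_1\Lambda/2\ge KC_2\Lambda$.

Otherwise $b(z)-\kappa a(z)$ is bounded below by a positive constant depending on $\epsilon$. Cells within $O(h)$ of $z$ then have $\mathbb E\sigma(Q)\ge c_\epsilon\Lambda$. Because (i) fails, every ring considered meets either a shell cell or a cell on which $\varphi=1$. Such a cell has $g(Q)\ge\min(c_1,c_\epsilon)\Lambda$. A fixed number $q_\epsilon$ of rings therefore supplies a total of $KC_2\Lambda$.

Finally, choose $R$ large enough to enclose the first $\max(q,q_\epsilon)$ rings. Then (10) gives $F(E)\ge0$, a contradiction. □

## B Proof of Lemma 3

(a) For a polytope, take all facet hyperplanes within $(R+1)r$ of $x$. For small $r$, compactness shows that they have a common point in $\Omega$. Let $\Phi$ be the face they cut out, with $\Phi=\Omega$ if there are none.

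The distance to the solution set of a consistent linear system is at most a constant times the largest constraint violation (Hoffman 1952). This supplies $z\in\Phi$ with $|z-x|\le C_Rr$. Let $\Gamma$ be the tangent cone along the relative interior of $\Phi$. Adding a vector of $G$ preserves the nearby constraints and cannot reach the others. Also $\Omega\subseteq z+\Gamma$, so $|G|=\alpha_\Phi\omega r^d\ge V_r(z)$.

For a smooth region, take $\Phi=\Omega$, $z=x$ and $\Gamma=\mathbb R^d$ if $x$ is farther than $(R+1)r$ from the boundary. Otherwise take $\Phi=\partial\Omega$, and let $z$ be a nearest boundary point, with inward normal $\nu$. Near $z$ the boundary is a graph whose slope tends uniformly to zero with $r$. The cone $\{v:v\cdot\nu\ge\epsilon'|v|\}$ has the required properties for small $\epsilon'$.

(b) For $t>2$ the balls are disjoint, so assume $0<t\le2$. Put $e=(y-x)/|y-x|$. By (a), $\Omega$ contains the segments of length $2r$ from $x$ in a set of unit directions $v$ whose measure is bounded below. For small $c_2$, at least half of these directions satisfy $|v\cdot e-t/2|\ge c_2$.

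Along such a direction, the function $s\mapsto|x+sv-y|^2-r^2$ has absolute value at least $2c_2tr^2$ at $s=r$. Its derivative is at most $8r$ in absolute value on $[0,2r]$. It therefore keeps its sign for $|s-r|<c_2tr/4$. On one side of $s=r$, this stretch of the ray lies in exactly one of the two balls.

Integrating in polar coordinates, the symmetric difference of the balls has volume at least $ctr^d$ in $\Omega$. One of its two parts has at least half that volume.

(c) By (a), every $x$ is within $Cr$ of a face $\Phi$ for which $V_r(x)\ge(1-\epsilon)\alpha_\Phi\omega r^d$. The points assigned to $\Phi$ have volume $O(r^{d-\dim\Phi})$. Their contribution to the integral is at most
$$n^{-1+\dim\Phi/d-(1-\epsilon)\beta\alpha_\Phi\min_\Phi W+o(1)}.$$
Take $\epsilon$ small and sum over the finitely many faces. □
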